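\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\begin{frontmatter}

\title{Optimal spreading sequences for binary CDMA with widely separated power classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kitagawa and Tanaka found, by the replica method, that random Welch bound equality (WBE) sequences are the best orthogonally-invariant spreading sequences for equal-power CDMA with non-Gaussian inputs. They left the case of unequal powers open. We solve a family of unequal-power problems with binary inputs exactly, over all spreading sequences and for every spreading factor $L$. The users form power classes of $L$ users each, except that the strongest class may be smaller. The lowest power is arbitrary, and each further power must exceed a threshold that depends only on the lower ones. We prove that the mutual information is then maximized if and only if all classes reuse one orthonormal set of sequences, with distinct sequences within each class. A stability bound shows that, in such overloaded systems, every orthogonally-invariant ensemble with bounded spectrum loses a positive amount of information per user in the large-system limit. The thresholds are not computed, but we show that the first one must grow at least exponentially with the lowest power.
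\end{abstract}

\end{frontmatter}

\section{Introduction}

A code-division multiple-access (CDMA) system is overloaded when it has more users than chips per symbol. Interference is then unavoidable, and the spreading sequences decide how it is shared. A user may be disturbed slightly by many others, as with random spreading, or strongly by a few, as when several users are given the same sequence. This paper asks which arrangement carries the most information.

For Gaussian inputs, only the eigenvalues of the power-weighted correlation matrix matter. Rupf and Massey~\cite{RM} proved that Welch bound equality (WBE) sequences are optimal for equal powers, and Viswanath and Anantharam~\cite{VA} solved the problem for arbitrary powers. For other inputs the eigenvectors matter too. Building on replica analyses of random spreading~\cite{Tanaka,GV}, Kitagawa and Tanaka~\cite{KT} took the eigenvectors to be uniformly random and optimized the eigenvalues. They found that WBE sequences remain the best, and named unequal-power systems as a problem for future work.

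The formula on which they rely has since been proved under a high-temperature condition~\cite{LFSW}, but it says nothing about sequences outside the ensemble. For deterministic sequences and binary inputs, there are bounds on the sum capacity~\cite{AMAP} and numerical searches for small matrices that outperform WBE sequences~\cite{HK}. There are also iterative algorithms for the related precoding problem~\cite{XZD}. Superposition of two finite constellations in one signal dimension has been optimized in~\cite{HR,Dong}, and overloading by a second orthogonal set of sequences was proposed in~\cite{SVM}. We know of no earlier result that identifies, for all system sizes and at a fixed positive noise level, the optimal sequences of an overloaded binary-input system.

Our objective is to give such a result. We consider power classes that each contain as many users as there are chips, apart from the strongest, and we assume that the powers are sufficiently far apart. Every load can be realized in this way. The optimum turns out to be the opposite of random spreading: any two users have either orthogonal sequences or the same sequence up to sign. Hence the design principle of~\cite{KT} does not extend to unequal powers, even for the binary inputs used as the example there. Our proof does not use the replica method, and it does not contradict the equal-power conclusion of~\cite{KT}.

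The mechanism is related to the near--far behavior of optimal multiuser detection~\cite{Verdu}. One weak binary interferer has bounded amplitude, whereas many small ones add up to interference with Gaussian tails, and the errors of a strong user are governed by the tails. The difficulty is to exclude all other designs with constants that do not depend on the system size. For instance, the weak users might vacate a few dimensions for the benefit of a very large number of strong users.

\section{Problem}

We study the real synchronous channel
\begin{equation}
y=\sum_{k=1}^K\sqrt{p(k)}\,s_kx_k+n=Gx+n,\qquad n\sim\mathcal N(0,I_L).
\end{equation}
The symbols $x_k$ are independent and uniform on $\{-1,1\}$. User $k$ has power $p(k)$ and spreading sequence $s_k\in\mathbb R^L$. The matrices $S$ and $G$ have columns $s_k$ and $g_k=\sqrt{p(k)}\,s_k$. We call $G$ \emph{admissible} if $|s_k|\le1$ for all $k$, which includes the usual normalization $|s_k|=1$. The quantity to be maximized is $\MI(G)=I(x;y)$, in nats. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. All noise variables below are standard Gaussian and independent.

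The users form $m$ classes with powers $p_1<\dots<p_m$. Classes $1,\dots,m-1$ have $L$ users each, and class $m$ has $N$ users, where $1\le N\le L$. The load is thus $\beta=K/L=m-1+N/L$.

We call a design \emph{stacked} if there is an orthonormal basis $e_1,\dots,e_L$ such that every $s_k$ is one of the vectors $\pm e_j$, and users of the same class have different indices $j$. Let $\MI_l$ be the mutual information of the scalar channel with output $\sum_{i\le l}\sqrt{p_i}\,x_i+n$, and let $\MI_0=0$. Every stacked design has mutual information
\begin{equation}
\MI^*=N\MI_m+(L-N)\MI_{m-1}.
\end{equation}
We measure the distance of an admissible $G$ from the stacked designs by
\begin{equation}
D(G)=\min_{G^0\ \mathrm{stacked}}\ \sum_k\bigl(p(k)-g_k^Tg_k^0\bigr).
\end{equation}
The identity
\begin{equation}
2\bigl(p(k)-g_k^Tg_k^0\bigr)=|g_k-g_k^0|^2+\bigl(p(k)-|g_k|^2\bigr)
\label{eq:defect}
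\end{equation}
shows that $D(G)\ge0$, with equality only for stacked $G$.

For comparison, recall the solution for Gaussian inputs~\cite{VA}. If $N=L$, each class may use an arbitrary orthonormal basis, and the relative position of the bases is immaterial. If $N<L$ and $p_m$ is large, each of the strongest users receives a dimension of its own. Neither statement carries over to binary inputs.

\section{Analysis}

\subsection{Optimal spreading sequences}

\begin{theorem}\label{thm:main}
There are finite thresholds $\Pi_l(p_1,\dots,p_{l-1})>p_{l-1}$ with the following property. Let $p_1>0$, and let $p_l\ge\Pi_l(p_1,\dots,p_{l-1})$ for $2\le l\le m$. Then there is $c_m>0$, depending only on the powers, such that
\begin{equation}
\MI(G)\le\MI^*-c_mD(G)
\label{eq:main}
\end{equation}
for all $L\ge N\ge1$ and all admissible $G$. In particular, the maximum of the mutual information is $\MI^*$, and the maximizers are exactly the stacked designs.
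\end{theorem}

We call such powers \emph{separated}. The proof is an induction on $m$ and uses two known facts about linear Gaussian channels.

First, $G^Ty$ is a sufficient statistic, and its law given $x$ depends only on $R=G^TG$. If $R\preceq R'$, the channel with matrix $R'$ is equivalent to the channel with matrix $R$ together with the extra observation $(R'-R)^{1/2}x+n'$. Increasing the quadratic form $x\mapsto|Gx|^2$ on $\mathbb R^K$ therefore cannot increase the conditional entropy of any set of symbols. We refer to this as \emph{domination}.

Second, let $M=\mathrm{Cov}(x\,|\,y)$ and $\bar M=\E M$. Along a smooth curve $G(t)$,
\begin{equation}
\dot\MI=\tfrac12\Tr\bar M\dot R,\qquad
\ddot\MI=\tfrac12\Tr\bar M\ddot R-\tfrac12\E\Tr M\dot RM\dot R .
\label{eq:deriv}
\end{equation}
The first formula is due to Palomar and Verd\'u~\cite{PV}. The second follows from the identity $\mathrm d\bar M/\mathrm dt=-\E M\dot RM$ of Payar\'o and Palomar~\cite[Theorem~2]{PP}. Since $y$ is itself an estimator of $Gx$ with error covariance $I$, we also have
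\begin{equation}
G\bar MG^T\preceq I.
\label{eq:GMG}
\end{equation}

\subsection{Reduction to bounded spectra}

The first step limits the power that can be crowded into any one direction.

\begin{lemma}\label{lem:reduce}
Let $\Gamma=\diag(\gamma_k)$ with $\gamma_k>0$, and let $c>0$. Suppose that every admissible $G$ with $G\Gamma G^T\preceq I$ satisfies
\begin{equation}
\MI^*-\MI(G)\ge\frac12\sum_k\gamma_k\bigl(p(k)-|g_k|^2\bigr)+cD(G).
\label{eq:reduced}
\end{equation}
Then $\MI^*-\MI(G)\ge(c/2)D(G)$ for every admissible $G$.
\end{lemma}

\begin{proof}
Fix an admissible $G$. Choose an $L\times L$ matrix $T$ with $\|T\|\le1$ that maximizes $\MI(TG)-\frac12\sum_k\gamma_k|Tg_k|^2$. By polar decomposition we may take $0\preceq T\preceq I$. The matrix $G'=TG$ is admissible.

For a unit vector $v$ and $0\le t\le1$, the matrix $(I-tvv^T)T$ is also a contraction. Differentiating the objective at $t=0$ and using \eqref{eq:deriv} and~\eqref{eq:GMG} for $G'$, we get
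\[
v^TG'\Gamma G'^Tv\le v^TG'\bar MG'^Tv\le1.
\]
Thus \eqref{eq:reduced} applies to $G'$. Comparing $T$ with the identity gives
\[
\MI(G)\le\MI(G')+\frac12\sum_k\gamma_k\bigl(|g_k|^2-|g_k'|^2\bigr)\le\MI^*-cD(G').
\]
Since $(I-T)^2\preceq I-T^2$, we have $|g_k-g_k'|^2\le|g_k|^2-|g_k'|^2$. For any stacked $G^0$ it follows that
\[
|g_k-g_k^0|^2+p(k)-|g_k|^2\le2\bigl(|g_k'-g_k^0|^2+p(k)-|g_k'|^2\bigr).
\]
By \eqref{eq:defect}, $D(G)\le2D(G')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $m=1$]
Write $p=p_1$, and let $\mu=\mmse(p)>0$ be the minimum mean-square error of a binary symbol at signal-to-noise ratio $p$. We use Lemma~\ref{lem:reduce} with $\gamma_k=\mu/2$, so we may assume $R\preceq\Lambda I$ with $\Lambda=\max(p,2/\mu)$. Put $\Theta=R-pI$, and consider the channel $G(t)=(pI+t\Theta)^{1/2}$ for $0\le t<1$.

Add the observation that raises its matrix $pI+t\Theta$ to $\Lambda I$. (This is the Gaussian decomposition used for spin systems in~\cite{BB}.) The posterior becomes a product measure, with variances $v_k$ each distributed as $\sech^2(\Lambda+\sqrt\Lambda\,n)$. The law of total covariance gives $M\succeq V=\diag(V_k)$, where $V_k=\E[v_k\,|\,y]$. Therefore
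\[
\Tr M\Theta M\Theta\ge\Tr V\Theta M\Theta\ge\Tr V\Theta V\Theta=\sum_{k,k'}\Theta_{kk'}^2V_kV_{k'}.
\]
Two applications of Jensen's inequality give $\E V_kV_{k'}\ge c_0:=\exp(2\E\log v_1)>0$. At $t=0$ we have $\bar M=\mu I$, so integrating \eqref{eq:deriv} yields
\[
\MI^*-\MI(G)\ge\frac\mu2\sum_k(p-|g_k|^2)+\frac{c_0}4\|\Theta\|_F^2.
\]
Write $G=UR^{1/2}$, where $U$ has orthonormal columns. Then $G^0=\sqrt p\,U$ is stacked, and $\|G-G^0\|_F^2\le\|\Theta\|_F^2/p$. By \eqref{eq:defect}, inequality \eqref{eq:reduced} holds with $c=\frac12\min(\mu,c_0p)$.
\end{proof}

\subsection{Evaluation of the equivocation of a strong user}\label{sec:one}

We next add one strong user to $r$ full classes. Put $w=(\sqrt{p_1},\dots,\sqrt{p_r})^T$ and $\omega=\sum_lw_l$. For a single binary symbol $x$ and an independent uniform $\zeta\in\{-1,1\}^r$, define
\[
\eps_w(\alpha)=H(x\,|\,\alpha x+w^T\zeta+n),\qquad
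\eps_0(\alpha)=H(x\,|\,\alpha x+n).
\]
Lemma~\ref{lem:scalar} in the appendix gives, with an absolute constant $c_*>0$,
\begin{equation}
\eps_w(\alpha)\le e^{-(\alpha-\omega)^2/2}\quad(\alpha\ge\omega),\qquad
\eps_0(\alpha)\ge\frac{c_*e^{-\alpha^2/2}}{1+\alpha}\quad(\alpha\ge0).
\label{eq:tails}
\end{equation}

Index the weak users by $(j,l)$, with $1\le j\le L$ and $1\le l\le r$, and denote their symbols by $z$. Let their matrix $B$ have columns $b_{jl}$ with $|b_{jl}|\le w_l$. We compare it with the stacked matrix $B^0$ whose columns are $w_le_j$, where $e_j$ is the standard basis. Define
\begin{gather*}
\Delta=B-B^0,\qquad d_j=\sum_l\bigl(p_l-w_le_j^Tb_{jl}\bigr),\\
\psi_j=d_j+|\Delta^Te_j|^2,\qquad\Psi=\Delta\Delta^T+\diag(\psi_j).
\end{gather*}
By \eqref{eq:defect}, $\sum_l|b_{jl}-w_le_j|^2\le2d_j$, and hence
\begin{equation}
\Tr\Psi\le5\sum_jd_j.
\label{eq:trace}
\end{equation}
A strong user with column $a\in\mathbb R^L$ has equivocation
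\[
h_B(a)=H(x\,|\,ax+Bz+n).
\]

\begin{proposition}\label{prop:key}
Given $w$, $\Lambda>0$ and $\delta>0$, there is $P_0$ such that the following holds for all $P\ge P_0$ and all $L$. If $B$ is as above, $\|B\|^2\le\Lambda$ and $|a|^2\le P$, then
\begin{equation}
\log\frac{h_B(a)}{\eps_w(\sqrt P)}\ \ge\ \frac{P-|a|^2}4+\frac{|a|^2-\|a\|_\infty^2}P-\delta\,a^T\Psi a.
\label{eq:key}
\end{equation}
\end{proposition}

The proof is in the appendix. The first two terms on the right charge the strong user for unused power and for leaving a coordinate axis. The last term bounds what it can gain when the weak users depart from $B^0$. It is essential that this term is quadratic in $a$ and that $\delta$ is arbitrary.

\subsection{Optimizing the strongest class}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $m\ge2$]
Let $r=m-1$, and assume the theorem for $r$ classes, with constant $c_r$. Write $P=p_m$, $\eps=\eps_w(\sqrt P)$ and $G=(B,A)$, where $A$ consists of the columns $a_1,\dots,a_N$ of class $m$. Let $x_A$ be the symbols of that class. The chain rule gives
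\begin{equation}
\MI(G)=\MI(B)+N\log2-H(x_A|y),\qquad\MI^*=L\MI_r+N(\log2-\eps).
\label{eq:chain}
\end{equation}
By the induction hypothesis,
\begin{equation}
\MI^*-\MI(G)\ge c_rD(B)+H(x_A|y)-N\eps.
\label{eq:ind}
\end{equation}
We may rotate $\mathbb R^L$, relabel users within classes and change signs of columns. We can therefore assume that $D(B)$ is attained at the matrix $B^0$ of Section~\ref{sec:one}, so that $D(B)=\sum_jd_j$.

We verify the hypothesis of Lemma~\ref{lem:reduce} with $\gamma_k=c_r/4$ for the weak users and $\gamma_k=\eps/4$ for class $m$. We may thus assume
\[
\|B\|^2\le\Lambda:=4/c_r,\qquad\eps AA^T\preceq4I.
\]
Take $\delta=c_r/80$ in Proposition~\ref{prop:key}. Then \eqref{eq:trace} gives
\begin{equation}
\eps\delta\sum_ia_i^T\Psi a_i\le4\delta\Tr\Psi\le\frac{c_r}4D(B).
\label{eq:budget}
\end{equation}

Call strong user $i$ \emph{aligned} if $\|a_i\|_\infty^2\ge15P/16$. Its \emph{axis} is then the coordinate at which $\|a_i\|_\infty$ is attained. On each axis, form as many disjoint pairs of aligned users as possible. Put $\rho_i=1$ for paired users and $\rho_i=1-\|a_i\|_\infty^2/P$ for all others. The pairs and the remaining single users partition class $m$. By the chain rule, $H(x_A|y)$ is at least the sum of the entropies of these groups, each conditioned on $y$ and on all other symbols of class $m$.

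A single user contributes $h_B(a_i)$. For $P\ge\max(P_0,8)$, inequality \eqref{eq:key} and $e^t\ge1+t$ give
\begin{equation}
h_B(a_i)\ge\eps\Bigl(1+\frac{P-|a_i|^2}8+\rho_i-\delta a_i^T\Psi a_i\Bigr).
\label{eq:single}
\end{equation}

Now take a pair $i,i'$ on axis $j$. Each of the two columns is within distance $\sqrt{P/8}$ of one of $\pm\sqrt P e_j$, so one of $|a_i\pm a_{i'}|$ is at most $\sqrt{P/2}$. Revealing $z$ and the product $x_ix_{i'}$ shows that the pair contributes at least $\frac12\eps_0(\sqrt{P/2})$. By \eqref{eq:tails}, this exceeds $2\eps(2+P/8)$ for large $P$. It therefore exceeds the sum of the right-hand sides of \eqref{eq:single} for $i$ and $i'$.

All requirements on $P$ so far depend only on $p_1,\dots,p_r$. Together with $P>p_r$, they define $\Pi_m$. We sum over the groups and use \eqref{eq:ind} and \eqref{eq:budget}. Since \eqref{eq:defect} gives $\sum_{j,l}(p_l-|b_{jl}|^2)\le2D(B)$, we obtain
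\begin{equation}
\MI^*-\MI(G)\ge\frac12\sum_k\gamma_k\bigl(p(k)-|g_k|^2\bigr)+\frac{c_r}2D(B)+\eps\sum_i\rho_i.
\end{equation}

It remains to extend $B^0$ to a stacked design close to $G$. The unpaired aligned users have distinct axes, and we assign them these axes. The other strong users receive distinct unused axes, which is possible because $N\le L$. We choose the signs so that $a_i^Ta_i^0\ge0$. A user of the first kind has $P-a_i^Ta_i^0\le P\rho_i$. A user of the second kind has $P-a_i^Ta_i^0\le P\le16P\rho_i$. Hence
\[
D(G)\le D(B)+16P\sum_i\rho_i,
\]
and \eqref{eq:reduced} holds with $c=\min\{c_r/2,\ \eps/(16P)\}$. Lemma~\ref{lem:reduce} completes the induction.
\end{proof}

\subsection{Comparison with random and WBE sequences}

Because $c_m$ does not depend on $L$, the advantage of stacking persists in the large-system limit.

\begin{corollary}\label{cor:gap}
Let $m\ge2$, fix separated powers, and let $L\to\infty$ with $N/L\to\nu\in(0,1]$. Then $\liminf K^{-1}(\MI^*-\E\,\MI(G))>0$ in each of the following cases.
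\begin{enumerate}
\item[(i)] $G$ is admissible, and $|s_k^Ts_{k'}|\le\rho$ whenever $k$ is in class $1$ and $k'$ is in class $2$, for a fixed $\rho<1$.
\item[(ii)] $S^TS$ has an orthogonally-invariant law, trace $K$, and eigenvalues bounded by a constant.
\item[(iii)] The sequences are unit-norm WBE sequences, that is, $SS^T=\beta I$, and $\nu<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $S^0$ be the sequences of a stacked design attaining $D(G)$.

(i) Each user $k'$ of class 2 has its own partner $k$ in class 1 with $s_{k'}^0=\pm s_k^0$. With that sign,
\[
s_k^Ts_k^0+s_{k'}^Ts_{k'}^0\le|s_k\pm s_{k'}|\le\sqrt{2+2\rho}.
\]
Class 2 has at least $N$ users, so $D(G)\ge p_1N(2-\sqrt{2+2\rho})$.

(ii) For a fixed unit vector $u\in\mathbb R^K$, concentration on the sphere gives $\Pr(|u^TS^TSu-1|>t)\le2e^{-cKt^2}$. Polarization and a union bound show that $S^TS-I$ tends to zero in probability, uniformly over its entries. In particular, $\theta=\max_k|s_k|\ge1$ is bounded and tends to one in probability. The matrix $G/\theta$ is admissible, and it satisfies the condition in (i) with probability tending to one. Finally, \eqref{eq:deriv} and \eqref{eq:GMG} give $\MI(G)\le\MI(G/\theta)+L\log\theta$.

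(iii) The matrix $S^0$ has $N$ orthonormal left singular vectors $e_j$ with $|S^{0T}e_j|=\sqrt m$, whereas $|S^Te_j|=\sqrt\beta$. Thus $2D(G)\ge p_1\|S-S^0\|_F^2\ge p_1N(\sqrt m-\sqrt\beta)^2$.
\end{proof}

The constant $c_m$ is small, because the strong users are nearly error-free. The gain is easier to see as a saving in power. The next statement covers the most natural competitor with two classes, in which the classes use two orthonormal bases related by a Hadamard matrix.

\begin{proposition}\label{prop:power}
Let $m=2$, and fix any $p_2>p_1>0$. Suppose that the sequences have unit norm, that those of class $1$ are orthonormal, and that the largest correlation between the two classes tends to zero as $L\to\infty$. Then
\begin{equation}
\liminf\frac{L\MI_1+N\log2-\MI(G)}N\ge\eps_0\bigl(\sqrt{Jp_2}\bigr),\qquad J=1-p_1\mmse(p_1).
\label{eq:power}
\end{equation}
For stacked designs the same ratio is at most $e^{-(\sqrt{p_2}-\sqrt{p_1})^2/2}$.
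\end{proposition}

\begin{proof}
The last claim follows from \eqref{eq:tails} and \eqref{eq:chain}. For the first, take $B=\sqrt{p_1}I$. By \eqref{eq:chain}, the numerator is $H(x_A|y)\ge\sum_ih_B(a_i)$. It suffices to bound $h_B(a)$ when $|a|^2=p_2$ and $\|a\|_\infty\to0$.

Let $f$ be the density of $U_j=\sqrt{p_1}z_j+n_j$. The function $(\log f)''=-1+p_1\mathrm{Var}(z_j|U_j)$ and its derivative are bounded, and the Fisher information of $f$ is $J$. Given $x=1$, the log-likelihood ratio is
\[
\lambda=\sum_j\bigl[\log f(U_j)-\log f(U_j+2a_j)\bigr].
\]
A second-order Taylor expansion and Lindeberg's theorem show that $\lambda$ converges in law to $\mathcal N(2Jp_2,4Jp_2)$. This is its law in a Gaussian channel with signal-to-noise ratio $Jp_2$. Since $h_B(a)=\E\log(1+e^{-\lambda})$, Fatou's lemma finishes the proof.
\end{proof}

By \eqref{eq:tails}, as the required equivocation tends to zero, these designs need asymptotically at least $1/J$ times the class-2 power of a stacked design. For $p_1=1$ we have $J\approx0.55$, which corresponds to about $2.6$~dB.

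\subsection{Necessity of separation}

The hypothesis of Theorem~\ref{thm:main} cannot be replaced by a fixed ratio between the powers.

\begin{proposition}\label{prop:nec}
Let $m=2$ and $1\le N<L$. If $6\le p_1<p_2\le e^{p_1}/(9p_1)$, then the stacked designs are not optimal.
\end{proposition}

\begin{proof}
A stacked design contains the case $L=2$, $N=1$ as an independent subsystem, so it suffices to improve that case. Write $p=p_1$ and $P=p_2$. Give the weak symbols $z_1,z_2$ the columns $\sqrt p\,e_1,\sqrt p\,e_2$, and give the strong symbol $x$ the column $\sqrt P(\cos t,\sin t)^T$. At $t=0$ the two chips are independent, so \eqref{eq:deriv} gives $\dot\MI=0$ and
\[
\ddot\MI=-\sqrt{pP}\,\E\,\mathrm{Cov}(x,z_1|y_1)-pP\mmse(p)\,\E\,\mathrm{Var}(x|y_1).
\]
Conditioning on $x$ shows that
\[
-\mathrm{Cov}(x,z_1|y_1)=\tfrac12\mathrm{Var}(x|y_1)\sum_\pm\tanh\bigl(\sqrt p(\sqrt P\pm y_1)\bigr).
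\]
The sum is always positive, and it is at least $\tanh\sqrt{pP}$ when $|y_1|\le\sqrt P$.

Let $f$ be the density of $\sqrt p\,z_1+n$. The density of $y_1$ multiplied by $\mathrm{Var}(x|y_1)$ is the harmonic mean of $f(y_1\pm\sqrt P)$. It therefore lies between $f(|y_1|+\sqrt P)$ and twice that value. Also, $f(u+\sqrt P)\le e^{-P/2}f(u)$ for $u\ge\sqrt p$. Hence the region $|y_1|>\sqrt P$ contributes at most a fraction $2e^{-P/2}$ of $\E\,\mathrm{Var}(x|y_1)$. Since $P>p\ge6$, it follows that
\[
-\E\,\mathrm{Cov}(x,z_1|y_1)>\tfrac13\E\,\mathrm{Var}(x|y_1).
\]
Finally, $\mmse(p)=e^{-p/2}\E\sech(\sqrt p\,n)\le e^{-p/2}$, so $\sqrt{pP}\mmse(p)\le1/3$. Thus $\ddot\MI>0$.
\end{proof}

\section{Conclusion}

We have determined all optimal spreading sequences for binary-input CDMA with sufficiently separated power classes, each full except possibly the strongest. The result holds at every system size. The optimum reuses one orthonormal basis in every class, and in the overloaded case orthogonally-invariant ensembles with bounded spectrum stay a positive distance below it per user. Randomizing the eigenvectors and then optimizing the eigenvalues is therefore not a sufficient design method for unequal powers. We have not determined the sharp thresholds, nor the optimum for equal or nearly equal powers.

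\appendix
\section{Details of the equivocation bound}

We prove Proposition~\ref{prop:key} after three lemmas. If an observation has densities $f_\pm$ given $x=\pm1$, the equivocation of $x$ is $\int\Phi(f_+,f_-)$, where
\[
\Phi(u,v)=\tfrac12u\log(1+v/u)+\tfrac12v\log(1+u/v).
\]
The function $\Phi$ is homogeneous of degree one. Put
\[
\chi(t)=\Phi(e^t,e^{-t})=\frac12\int_0^1\Bigl(\frac1{e^t+\tau e^{-t}}+\frac1{\tau e^t+e^{-t}}\Bigr)\mathrm d\tau.
\]
Differentiating the closed form shows that $\chi'$ is the same integral with the second fraction subtracted. Hence the even function $\chi$ is nonincreasing for $t\ge0$. Each fraction is a positive multiple of a translate of $\sech t$. Consequently $|\chi'|\le\chi$, and $e^{t^2/2}\chi(t)$ is log-convex, being a mixture of log-convex functions.

It follows that
\[
\phi(A_+,A_-):=\log\Phi(e^{A_+},e^{A_-})=\frac{A_++A_-}2+\log\chi\Bigl(\frac{A_+-A_-}2\Bigr)
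\]
has partial derivatives $\theta$ and $1-\theta$ with $\theta\in[0,1]$, and that $(2\theta-1)(A_+-A_-)\le0$, with $\theta=1/2$ if $A_+=A_-$. Moreover,
\begin{equation}
\phi(A_++u_+,A_-+u_-)\ge\phi(A_+,A_-)+\theta u_++(1-\theta)u_--\tfrac18(u_+-u_-)^2.
\label{eq:semi}
\end{equation}

\begin{lemma}\label{lem:scalar}
The function $e^{(\alpha-\omega)^2/2}\eps_w(\alpha)$ is nonincreasing for $\alpha\ge\omega$, and \eqref{eq:tails} holds.
\end{lemma}

\begin{proof}
Let $W=w^T\zeta$ and $F(t)=\log\E e^{tW-W^2/2}$. Then $F$ is even and $|F'|\le\omega$. With $\varphi$ the standard normal density,
\begin{equation}
e^{\alpha^2/2}\eps_w(\alpha)=\int\varphi(y)e^{\phi(A_+,A_-)}\mathrm dy,\qquad A_\pm=\pm\alpha y+F(y\mp\alpha).
\label{eq:rep}
\end{equation}
We have $A_+-A_-=2\alpha y+F(\alpha-y)-F(\alpha+y)$. For $\alpha\ge\omega$, this is zero or has the sign of $y$. Therefore $\partial_\alpha\phi\le(2\theta-1)y+\omega\le\omega$, which proves the monotonicity. The first bound in \eqref{eq:tails} follows because $\eps_w(\omega)\le\log2$. For the second,
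\[
e^{\alpha^2/2}\eps_0(\alpha)=\E\chi(\alpha n)\ge\chi(1)\Pr\bigl(|n|\le1/(1+\alpha)\bigr).\qedhere
\]
\end{proof}

Consider a further observation $o$ of $x$, with positive densities $f_\pm$. Let $Z=\int\sqrt{f_+f_-}$ be its Bhattacharyya coefficient, and let $\ell=\frac12\log(f_+/f_-)$. We say that $o$ has \emph{parameters} $(Z,V)$ if $\ell$ has mean zero and variance $V$ under the density $\sqrt{f_+f_-}/Z$.

\begin{lemma}\label{lem:side}
Let $y_0=\alpha x+w^T\zeta+n$ and $y_1=\sqrt\kappa\,\zeta+n'$, where $\alpha>0$ and $\kappa\ge0$. Let $o$ have parameters $(Z,V)$ and be independent of $(\zeta,n,n')$ given $x$. Then
\[
\log H(x\,|\,y_0,y_1,o)\ge\log\eps_w(\alpha)+\log Z-r\kappa-\frac{(1+\omega^2)V}{2\alpha^2}.
\]
The case $w=0$ is allowed.
\end{lemma}

\begin{proof}
Let $\tilde\E$ be the expectation under which $y_1$ is standard Gaussian and $o$ independently has density $\sqrt{f_+f_-}/Z$. Put $u=\sqrt\kappa\,y_1-w\ell/\alpha$. In the integral for the equivocation, substitute $y_0=y-\ell/\alpha$. With $A_\pm$ as in \eqref{eq:rep}, this gives
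\[
H(x\,|\,y_0,y_1,o)=Ze^{-\alpha^2/2}\int\varphi(y)\,\tilde\E e^X\,\mathrm dy,
\]
where
\[
X=\frac{y\ell}\alpha-\frac{\ell^2}{2\alpha^2}-\frac{r\kappa}2
+\phi\bigl(A_++\log\E_+e^{\zeta^Tu},\ A_-+\log\E_-e^{\zeta^Tu}\bigr).
\]
Here $\E_\pm$ averages over $\zeta$ with weights proportional to $e^{W(y\mp\alpha)-W^2/2}$.

The vectors $\bar\zeta_\pm=\E_\pm\zeta\in[-1,1]^r$ depend only on $y$, and $\log\E_\pm e^{\zeta^Tu}\ge\bar\zeta_\pm^Tu$. Use the monotonicity of $\phi$, and then \eqref{eq:semi} with $u_\pm=\bar\zeta_\pm^Tu$. The terms linear in $\ell$ and $u$ have mean zero, and $\tilde\E(u_+-u_-)^2\le4r\kappa+4\omega^2V/\alpha^2$. Hence
\[
\tilde\E X\ge\phi(A_+,A_-)-r\kappa-\frac{(1+\omega^2)V}{2\alpha^2}.
\]
Jensen's inequality and \eqref{eq:rep} finish the proof.
\end{proof}

\begin{lemma}\label{lem:obs}
Fix $q>0$. Let $\xi$ be a vector of independent uniform binary symbols, of any length. Let $v$ be a real vector of the same length, and let $s\ge|v|^2/q$. The Gaussian channel with quadratic form
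\[
sx^2+2x\,v^T\xi+q|\xi|^2,
\]
regarded as an observation of $x$, has parameters satisfying $\log Z=-s/2+\Upsilon(v)$ and $V\le C_qs$. For each $\tau\in(0,1)$, the function $\Upsilon$ satisfies
\begin{align}
\Upsilon(v)&\ge t^Tv-C_{q,\tau}|t|^2\qquad\text{whenever }\|t\|_\infty\le\tau,\label{eq:dual}\\
\Upsilon(v)&\ge c_q\min(|v|,|v|^2).\label{eq:huber}
\end{align}
The constants are positive and depend only on their subscripts.
\end{lemma}

\begin{proof}
Realize the channel by the outputs
\[
o_0=\sqrt{s-|v|^2/q}\;x+n_0,\qquad o_k=v_kx/\sqrt q+\sqrt q\,\xi_k+n_k.
\]
They are independent given $x$, so both $\log Z$ and $V$ are additive. The output $o_0$ has $-2\log Z=V=s-|v|^2/q$. The output $o_k$ has densities
\[
\varphi(o)\exp\Bigl(\pm\frac{v_ko}{\sqrt q}-\frac{v_k^2}{2q}-\frac q2\Bigr)\cosh(\sqrt q\,o\mp v_k).
\]
This gives the formula for $Z$, with $\Upsilon(v)=\sum_k\upsilon(v_k)$ and
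\[
\upsilon(u)=\log\Bigl(e^{-q/2}\,\E\sqrt{\cosh^2(\sqrt q\,n)+\sinh^2u}\Bigr).
\]

The square root lies between $\cosh u$ and $\cosh u\cosh(\sqrt q\,n)$. The tilted density of $o_k$ is therefore even and at most $\varphi(o)\cosh(\sqrt q\,o)$. The corresponding $\ell_k$ is odd, and $|\ell_k|\le|v_k|(1+|o|/\sqrt q)$. Thus $\ell$ has mean zero, and $V\le s+C_q'|v|^2\le C_qs$.

Since $\upsilon(u)\ge\log\cosh u-q/2$, there is $T>0$ such that $\upsilon(u)\ge\tau|u|$ for $|u|\ge T$. As a function of $\sinh^2u$, $\upsilon$ is concave, strictly increasing and zero at zero. Hence, for some $c>0$, all $|u|\le T$ and all real $t$, we have $\upsilon(u)\ge cu^2\ge tu-t^2/(4c)$. Summing over coordinates proves \eqref{eq:dual}. For \eqref{eq:huber}, take $\tau=1/2$ and $t$ parallel to $v$, with $|t|=\min\{1/2,\ |v|/(2C_{q,1/2})\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The constants $C$ and $c$, and the meaning of ``large $P$'', depend only on $w$, $\Lambda$ and $\delta$. Since \eqref{eq:key} is invariant under $a\mapsto-a$, we may assume $\alpha:=\|a\|_\infty=e_j^Ta$ for some $j$. Put
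\[
\sigma=P-|a|^2,\qquad b=|a-\alpha e_j|,\qquad Q=a^T\Psi a,\qquad Y=\log\frac{h_B(a)}{\eps_w(\sqrt P)}.
\]
We must show that $Y\ge\sigma/4+b^2/P-\delta Q$. Note that $b^2/P\le1$, $|\Delta^Ta|^2\le Q$ and $\|\Delta\|\le\sqrt\Lambda+|w|$. For large $P$, \eqref{eq:tails} gives
\begin{equation}
\log\eps_w(\sqrt P)\le-P/2+\omega\sqrt P.
\label{eq:up}
\end{equation}

\emph{Case 1: $\sigma/4+\delta Q\ge2\omega\sqrt P$.}
Revealing $z$ gives $h_B(a)\ge\eps_0(|a|)$. By \eqref{eq:tails} and \eqref{eq:up}, for large $P$,
\[
Y\ge\sigma/2-\omega\sqrt P-C\log P\ge\sigma/4-\delta Q+1.
\]

In the remaining cases $\sigma\le C\sqrt P$ and $Q\le C\sqrt P$. We separate them by a constant $\eta\in(0,1/2]$, to be fixed at the end of Case~2.

\emph{Case 2: $b\le\eta\sqrt P$.}
For large $P$ we have $\alpha^2=P-\sigma-b^2\ge P/2$. Since $Q\ge\alpha^2\psi_j$, it follows that $\psi_j\le2Q/P$.

Split $z=(\zeta,\xi)$, where $\zeta$ belongs to the users $(j,1),\dots,(j,r)$. Accordingly, write $\Delta z=\Delta_1\zeta+\Delta_2\xi$ and $B^0z=(w^T\zeta)e_j+B_2^0\xi$. The entries of $\Delta_1^Te_j$ are $-(p_l-w_le_j^Tb_{jl})/w_l$, and the numerators $p_l-w_le_j^Tb_{jl}$ are nonnegative with sum $d_j$. Hence
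\[
|\Delta_1^Te_j|\le C\psi_j,\qquad\|\Delta_1\|^2\le2\psi_j,\qquad|\Delta_2^Te_j|^2\le\psi_j,
\]
and
\[
|\Delta_1^Ta|\le C\sqrt P\,\psi_j+b\sqrt{2\psi_j}\le C(Q+b^2)/\sqrt P.
\]
For arbitrary real $x,\zeta,\xi$, the difference $|ax+Bz|^2-|ax+B^0z|^2$ is the sum of the four left-hand sides below:
\begin{align*}
2x\,a^T\Delta_1\zeta&\le|\Delta_1^Ta|\,(x^2+|\zeta|^2),\\
2x\,a^T\Delta_2\xi&\le(\delta/2)Qx^2+(2/\delta)|\xi|^2,\\
2(w^T\zeta)\,e_j^T\Delta z&\le C\psi_j|\zeta|^2+|\xi|^2,\\
2(B_2^0\xi)^T\Delta z+|\Delta z|^2&\le C\psi_j|\zeta|^2+C|\xi|^2.
\end{align*}
With $v=(B_2^0)^Ta$, we have $|v|=|w|b$ and
\[
|ax+B^0z|^2=(\alpha x+w^T\zeta)^2+b^2x^2+2x\,v^T\xi+|B_2^0\xi|^2.
\]
Adding these relations gives
\begin{equation}
|ax+Bz|^2\le(\alpha x+w^T\zeta)^2+\kappa|\zeta|^2+\bigl[sx^2+2x\,v^T\xi+q|\xi|^2\bigr].
\label{eq:gram}
\end{equation}
Here $\kappa=C(Q+b^2)/\sqrt P$ and $s=b^2+\delta Q/2+\kappa$, and $q\ge|w|^2$ is a constant. In particular $s\ge|v|^2/q$.

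The three terms on the right of \eqref{eq:gram} are the quadratic forms of $y_0$, $y_1$ and $o$ in Lemmas~\ref{lem:side} and~\ref{lem:obs}. By domination and \eqref{eq:huber},
\[
\log h_B(a)\ge\log\eps_w(\alpha)-s/2+c\min(b,b^2)-r\kappa-Cs/P.
\]
For large $P$ we have $\alpha\ge\omega$, so Lemma~\ref{lem:scalar} gives
\[
\log\frac{\eps_w(\alpha)}{\eps_w(\sqrt P)}\ge\frac{P-\alpha^2}2-\omega(\sqrt P-\alpha)\ge\Bigl(\frac12-\frac\omega{\sqrt P}\Bigr)(\sigma+b^2).
\]
When the last two bounds are combined, the terms $b^2/2$ cancel, leaving
\[
Y\ge\frac\sigma2-\frac{\delta Q}4+c\min(b,b^2)-\frac{C_1(\sigma+Q+b^2)}{\sqrt P}.
\]
The constants $c$ and $C_1$ do not depend on $\eta$. Fix $\eta=\min\{1/2,\ c/(C_1+1)\}$. Then $(C_1+1)b^2/\sqrt P\le c\min(b,b^2)$ for large $P$. It follows, again for large $P$, that $Y\ge\sigma/4-\delta Q+b^2/\sqrt P$, which suffices.

\emph{Case 3: $b>\eta\sqrt P$.}
Now $\|a\|_\infty\le\tau^2\sqrt P$, where $\tau=(1-\eta^2)^{1/4}<1$. Put $v=B^Ta$, $q=2\Lambda$ and $s=|a|^2/2$. Then $s\ge|v|^2/q$, and
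\[
|ax+Bz|^2\le sx^2+\bigl[sx^2+2x\,v^Tz+q|z|^2\bigr].
\]
Apply domination, Lemma~\ref{lem:obs}, and Lemma~\ref{lem:side} with amplitude $\sqrt s$, $w=0$ and $\kappa=0$. Together with \eqref{eq:tails}, they give
\[
\log h_B(a)\ge-|a|^2/2+\Upsilon(v)-C\log P.
\]
In \eqref{eq:dual}, choose $t_{il}=e_i^Ta/(\tau\sqrt P)$ for $1\le i\le L$ and $1\le l\le r$. Then $\|t\|_\infty\le\tau$ and $|t|^2\le r/\tau^2$. Since $v=(B^0)^Ta+\Delta^Ta$,
\[
\Upsilon(v)\ge\frac{\omega|a|^2}{\tau\sqrt P}-C\sqrt Q-C\ge\frac{\omega\sqrt P}\tau-CP^{1/4}.
\]
By \eqref{eq:up},
\[
Y\ge\frac\sigma2+\omega\Bigl(\frac1\tau-1\Bigr)\sqrt P-CP^{1/4}\ge\frac\sigma2+1
\]
for large $P$. This completes the proof.
\end{proof}

\end{document}
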